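\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\Olog}{\widetilde{\mathcal{O}}}

\title{A Short Regret Analysis for Contextual Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who prices goods from their features, and sees only whether each offer is accepted, must learn both the expected valuation and the noise around it. Tullii, Gaucher, Merlis and Perchet proved that their algorithm VAPE has regret $\mathcal{O}((dT\log T)^{2/3})$ for linear valuations, Lipschitz noise and adversarial contexts. We give a short proof of this theorem, for the same algorithm and the same parameters. It consists of three elementary lemmas, with no vector-valued concentration inequality and no peeling, and it also covers H\"older valuations. The Lipschitz assumption enters in a single line. By replacing that line, we show that the unmodified algorithm has regret $\Olog(T^{2/3})$ in the linear model for every bounded noise distribution.
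\end{abstract}

\section{Introduction}

Posted prices reveal little about buyers. An accepted offer shows that the valuation was at least the price, a refused one that it was lower, and the seller must find profitable prices from these answers alone. In contextual dynamic pricing, each sale also comes with a vector of features that shifts the valuation. The best price then moves from round to round, and what was learned on one product has to be transferred to the next.

Tullii et al.\ \cite{TGMP} showed that contexts do not worsen the exponent of the regret. For linear valuations and an unknown Lipschitz noise distribution, their algorithm \textsc{Valuation Approximation -- Price Elimination} (VAPE) has regret $\Olog(T^{2/3})$, even if an adversary chooses the contexts. Our purpose is to give a simpler proof of this theorem, without changing the algorithm, the assumptions, or the dependence on the dimension and on $\log T$.

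\subsection{Related Work}

The rate $T^{2/3}$ for posted prices goes back to Kleinberg and Leighton \cite{KL}. For linear valuations, regret $\Olog(T^{3/4})$ was obtained in \cite{FGY,LSL} with Lipschitz noise, and in \cite{XW22} with bounded noise. The last paper also proves a lower bound of order $T^{2/3}$, up to logarithms, for Lipschitz noise. VAPE matches it by combining uniformly random prices, as in \cite{FGY,LSL}, with demand estimates shared between contexts, as in cross-learning \cite{BGMMS}.

The proof in \cite{TGMP} goes through nine lemmas. It imports the self-normalized confidence bound of \cite{APS11} and the elliptical potential lemma. It then shows that the reward intervals are valid, that the best grid price is never eliminated and that the grid loses little, and it sums the gaps by dyadic peeling. The later proofs of the rate that we know of concern other algorithms (Table~\ref{tab}). Those of \cite{GYZ,XW26} need i.i.d.\ contexts. That of \cite{GZMZ} allows arbitrary contexts and exploits higher smoothness, using layered elimination together with self-normalized concentration.

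\begin{table}[t]
\centering\small
\caption{Proofs of an $\Olog(T^{2/3})$ regret bound for linear valuations and bounded noise.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}\hline
Contexts & Noise c.d.f. & Main tools & Reference\\ \hline
i.i.d. & Lipschitz & regression oracle, layered data partition & \cite{GYZ}\\ \hline
i.i.d. & arbitrary & least-squares concentration, redirected UCB & \cite{XW26}\\ \hline
adversarial & Lipschitz & self-normalized bound, peeling & \cite{TGMP}\\ \hline
adversarial & Lipschitz & self-normalized bound, layered elimination & \cite{GZMZ}\\ \hline
adversarial & Lipschitz or arbitrary & Hoeffding's lemma, rank-one update & \textbf{this work}\\ \hline
\end{tabular}
\end{table}

Our argument builds on known ideas. Following the ridge error through rank-one updates goes back at least to \cite{DHK}, and confidence sets are derived from online regression in \cite{DGS,APS12}, with binary labels in \cite{DGS}. Our inequality \eqref{eq:step} is a form of the one-step bound for the Vovk--Azoury--Warmuth forecaster \cite{Vovk,AW}, whose relation to self-normalized martingales is studied in \cite{CQRZ}. Equation \eqref{eq:logdet} is the usual computation behind the elliptical potential lemma. On the pricing side, rounding the optimal price downwards is classical \cite{KL}. Xu and Wang \cite{XW26} use the monotonicity of the demand to make upper confidence bounds optimistic, and sum the confidence radii directly; we do the same. Comparing actions with the largest upper bound is familiar from \cite{Auer}.

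\subsection{Outline and Contributions}

We keep from \cite{TGMP} the division of the regret between the two kinds of rounds, which the algorithm dictates, and we simplify the analysis of both.
\begin{itemize}
\item \emph{Valuation approximation.} The regression responses take only the two values $\pm B$, so their square is constant. This reduces the ridge error to a scalar sum, with constants small enough for the threshold chosen in \cite{TGMP}. One scalar inequality then controls all the estimates of the algorithm.
\item \emph{Price elimination.} The interval of the selected price always meets the interval that reaches highest. We can therefore compare the selected price directly with the optimal real price. We do not need valid reward intervals, the survival of the best grid price, a separate discretization bound, or peeling.
\item \emph{Arbitrary noise.} This comparison uses only that the demand is non-increasing. As a by-product, the Lipschitz assumption can be removed at the cost of a factor $\log T$. This question was raised in \cite{TGMP}, and answered in \cite{XW26} for i.i.d.\ well-conditioned contexts by a different algorithm.
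\end{itemize}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:algo} recalls VAPE and gives a bound valid for any valuation estimator. Sections~\ref{sec:linear} and~\ref{sec:np} apply it to the two valuation models, and Section~\ref{sec:free} treats arbitrary noise. The full proof of the main result, Theorem~\ref{thm:linear}, is in Appendices~\ref{app:linear} and~\ref{app:lemmas}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Notations}

Fix a horizon $T\ge2$. In round $t$, the seller sees a context $x_t\in\R^d$, posts a price $p_t$, and observes $o_t=\mathbf 1\{p_t\le y_t\}$, where
\[
y_t=g(x_t)+\xi_t .
\]
Let $\cF_t$ be generated by $x_t$ and $(x_s,p_s,\xi_s)_{s<t}$. The noise terms are centered and identically distributed, and $\xi_t$ is independent of $\cF_t$. Their demand function $D(\delta)=\PP(\xi_t\ge\delta)$ is non-increasing. The expected reward and the regret are
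\[
\pi(x,p)=p\,D(p-g(x)),\qquad R_T=\sum_{t=1}^T\bigl(\pi_t^*-\pi(x_t,p_t)\bigr),\qquad\text{where }\pi_t^*=\max_{p\in\R}\pi(x_t,p).
\]

\paragraph{Notations.} We write $g_t=g(x_t)$, $q_t=\PP(o_t=1\mid\cF_t)$ and $\|x\|_M^2=x^\top Mx$. The symbol $\lesssim$ hides a factor that is polynomial in the constants of the assumptions. This factor depends on $d$ and $\beta$ only in the non-parametric model.

\subsection{Assumptions}

The hypotheses are those of \cite{TGMP}, regrouped so that the Lipschitz condition stands alone.

\begin{assumption}\label{as:bounded}
Almost surely, $\|x_t\|\le B_x$, $|g_t|\le B_g$ and $|\xi_t|\le B_\xi$.
\end{assumption}

The contexts may depend on the past in any way. We set $B=B_g+B_\xi$ (denoted $B_y$ in \cite{TGMP}), so that $|y_t|\le B$ and $0\le\pi_t^*\le B$. The maximum defining $\pi_t^*$ is attained in $[0,B]$, since $D$ is upper semicontinuous.

\begin{assumption}\label{as:lip}
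The c.d.f.\ of the noise, and hence $D$, is $L_\xi$-Lipschitz.
\end{assumption}

\subsection{Binary Feedback in Contextual Dynamic Pricing}

We rescale and center the feedback by setting
\[
z_t=B(2o_t-1),\qquad \eta_t=z_t-\E[z_t\mid\cF_t]=2B(o_t-q_t).
\]
Suppose that $p_t$ is uniform on $[-B,B]$, independently of $(\cF_t,\xi_t)$. Given $\cF_t$ and $y_t$, the offer is accepted with probability $(y_t+B)/(2B)$, so $q_t=(g_t+B)/(2B)$. In such a round,
\begin{equation}\label{eq:onebit}
z_t=g_t+\eta_t\qquad\text{and}\qquad (g_t+\eta_t)^2=B^2 .
\end{equation}
The first identity is the reason why VAPE posts uniform prices. The second will take the place of the self-normalized bound.

\section{Algorithmic Approach}\label{sec:algo}

\subsection{Outline of the Algorithm}

Algorithm~\ref{alg} restates the scheme of \cite{TGMP}. Throughout, $\alpha=T^{-4}$ and $\ell=\log(1/\alpha)=4\log T$.

\paragraph{Estimation of $g$.} A test, based on $x_t$ and past observations, decides whether the current estimate $\widehat g_t$ of $g_t$ is accurate enough. If not, the seller posts a uniform price. We call $\cG$ the set of these rounds. The test and the estimator depend on the valuation model.

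\paragraph{Estimation of $D$.} In the other rounds the price is $\widehat g_t+k_t\epsilon$, where the increment $k_t$ lies in $\cK=\{-K,\dots,K\}$ and $K=\lceil(B+1)/\epsilon\rceil$. Let $N_t^k$ count the rounds $s<t$ with $k_s=k$, and let $\widehat D_t^k$ be the average of $o_s$ over them. The interval of $k$ has endpoints
\[
\LCB_t(k)=(\widehat g_t+k\epsilon)\bigl(\widehat D_t^k-w(N_t^k)\bigr),\qquad
\UCB_t(k)=(\widehat g_t+k\epsilon)\bigl(\widehat D_t^k+w(N_t^k)\bigr),
\]
where $w(n)=\sqrt{2\ell/n}+2L_\xi\epsilon$.

\begin{algorithm}[t]
\caption{VAPE \cite{TGMP}}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\If{the test finds $\widehat g_t$ inaccurate} \Comment{Valuation Approximation, $t\in\cG$}
\State Post $p_t$ uniform on $[-B,B]$ and give $(x_t,z_t)$ to the estimator
\Else \Comment{Price Elimination, $t\notin\cG$}
\State $\cA_t\gets\{k\in\cK:\widehat g_t+k\epsilon\in[0,B]\}$
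\State $\cK_t\gets\{k\in\cA_t:\UCB_t(k)\ge\max_{j\in\cA_t}\LCB_t(j)\}$
\State Take $k_t\in\cK_t$ minimizing $N_t^k$ and post $p_t=\widehat g_t+k_t\epsilon$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We make explicit three cases that the original pseudo-code leaves implicit. An increment with $N_t^k=0$ has interval $(-\infty,+\infty)$. Ties are broken by any fixed rule. If $\cA_t$ is empty, the seller posts the price $0$ and updates nothing.

\subsection{A First Bound on the Regret}

The estimator matters only through $|\cG|$ and the event
\[
\cE_g=\{|\widehat g_t-g_t|\le\epsilon\text{ for all }t\notin\cG\}.
\]

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:bounded} and~\ref{as:lip} hold, and suppose that $\epsilon\le1$ and $T\epsilon^3\ge\frac12\log T$. With probability at least $\PP(\cE_g)-6(2B+5)T^{-14}$,
\[
R_T\le 2B|\cG|+C_0T\epsilon,\qquad\text{where }C_0=3+10BL_\xi+46B\sqrt{2B+5}.
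\]
\end{proposition}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:linear})]
An increment slightly below the optimal one has, at each use, sold with at least the optimal probability. Hence the largest upper bound is at least $\pi_t^*-3\epsilon$. The interval attaining it meets the interval of $k_t$, and is built from at least as many observations. The round thus costs $\mathcal O(\epsilon+w(N_t^{k_t}))$, and these costs are summed by the Cauchy--Schwarz inequality.
\end{proof}

\section{Linear Valuation Functions}\label{sec:linear}

\begin{assumption}\label{as:linear}
We have $g(x)=x^\top\theta$ with $\|\theta\|\le B_\theta$, and we take $B_g=B_xB_\theta$.
\end{assumption}

In this model VAPE uses ridge regression:
\[
V_t=I_d+\sum_{s\in\cG,\,s<t}x_sx_s^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{s\in\cG,\,s<t}z_sx_s,\qquad
\widehat g_t=x_t^\top\widehat\theta_t .
\]
Round $t$ belongs to $\cG$ if and only if $\|x_t\|_{V_t^{-1}}>\mu$.

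\begin{theorem}[{\cite[Theorem 1]{TGMP}}]\label{thm:linear}
Let Assumptions~\ref{as:bounded}, \ref{as:lip} and~\ref{as:linear} hold. Run VAPE with $\alpha=T^{-4}$,
\[
\epsilon=\Bigl(\frac{d^2\log^2T}{T}\Bigr)^{1/3}\quad\text{and}\quad\mu=\frac\epsilon\gamma,\qquad\text{where }\gamma=B\sqrt{d\log\frac{1+B_x^2T}{\alpha}}+B_\theta .
\]
With probability $1-\mathcal O(T^{-2})$,
\[
R_T\le C\,d^{2/3}T^{2/3}(\log T)^{2/3},
\]
where $C$ is polynomial in $B_\xi$, $B_x$, $B_\theta$ and $L_\xi$.
\end{theorem}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:linear})]
The leverages $h_t=\|x_t\|_{V_{t+1}^{-1}}^2$ of the rounds of $\cG$ sum to $\mathcal O(d\log T)$, and we use this twice. Each of them exceeds $\mu^2/(1+\mu^2)$, which bounds $|\cG|$. By \eqref{eq:onebit}, each such round increases $\|\widehat\theta_t-\theta\|_{V_t}^2$ by at most $B^2h_t$, plus a scalar term whose total is $\mathcal O(\log T)$ with high probability. This gives $\cE_g$, and Proposition~\ref{prop} applies.
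\end{proof}

The algorithm, the parameters and the bound are those of \cite{TGMP}. The failure probability is smaller than the $\Olog(T^{-1})$ stated there.

\section{Non-Parametric Valuation Functions}\label{sec:np}

\begin{assumption}\label{as:holder}
For some $\beta\in(0,1]$ and all $x,x'$, we have $|g(x)-g(x')|\le L_g\|x-x'\|^\beta$.
\end{assumption}

Let $\cX$ be a smallest $(\epsilon/(3L_g))^{1/\beta}$-covering of the ball of radius $B_x$, and assign each round to the point of $\cX$ nearest to its context. The first $\lceil\tau\rceil$ rounds assigned to a point belong to $\cG$. In its later rounds, $\widehat g_t$ is the average of $z_s$ over those first rounds.

\begin{theorem}[{\cite[Theorem 2]{TGMP}}]\label{thm:np}
Let Assumptions~\ref{as:bounded}, \ref{as:lip} and~\ref{as:holder} hold. Run VAPE with $\alpha=T^{-4}$, $\epsilon=(\log T/T)^{\beta/(d+3\beta)}$ and $\tau=18B^2\epsilon^{-2}\log(2|\cX|/\alpha)$. With probability $1-\mathcal O(T^{-4})$,
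\[
R_T\le C\,T^{\frac{d+2\beta}{d+3\beta}}(\log T)^{\frac{\beta}{d+3\beta}},
\]
where, for fixed $d$ and $\beta$, $C$ is polynomial in $B_x$, $B_g$, $B_\xi$, $L_g$ and $L_\xi$.
\end{theorem}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:np})]
Each estimate has bias at most $2\epsilon/3$ and, with high probability, noise at most $\epsilon/3$. Since $|\cG|\le|\cX|\lceil\tau\rceil\lesssim T\epsilon$, Proposition~\ref{prop} gives the bound.
\end{proof}

The statement in \cite{TGMP} describes $C$ as polynomial in $d$ and $\beta$ as well. We do not claim this, since both proofs carry the covering factor $(1+2B_x(3L_g)^{1/\beta})^d$.

\section{Non-Lipschitz Noise}\label{sec:free}

The next result is not needed for the previous two. The noise may now have atoms, and $L_\xi$ is only an input of the algorithm.

\begin{theorem}\label{thm:free}
Drop Assumption~\ref{as:lip} and run VAPE with any $L_\xi\ge0$, for instance $L_\xi=0$. Theorems~\ref{thm:linear} and~\ref{thm:np} remain true with their regret bounds multiplied by $1+2\log(1+T)$.
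\end{theorem}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:free})]
Near a jump of $D$, an increment may sell much less often than a slightly lower price would. These shortfalls lower its empirical demand, so it can be selected only while their total, multiplied by the current price, is small.
\end{proof}

In the linear model the regret is thus $\Olog((dT)^{2/3})$ for adversarial contexts and any bounded noise, compared with $\Olog(T^{3/4})$ in \cite{XW22}.

\section{Conclusions}

The guarantees of VAPE follow from two basic features of posted prices: the feedback takes two values, and a lower price sells at least as often. The first reduces the estimation of $\theta$ to a scalar inequality. The second makes the upper bounds optimistic without any regularity of the noise. We do not know whether the factor $d^{2/3}$ is necessary against adaptive contexts, or whether the extra logarithm in Theorem~\ref{thm:free} can be avoided.

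\appendix

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We need three lemmas, which are proved in Appendix~\ref{app:lemmas}. None of them uses Assumption~\ref{as:lip}. The first is our only probabilistic tool. It is stated for the concave function
\[
\psi_t(a)=2a\eta_t-a^2 .
\]

\begin{lemma}\label{lem:scalar}
(i) Let each $a_t$ be $\cF_t$-measurable, and let $c>0$. With probability at least $1-e^{-c}$, we have $\sum_{s\le t}\psi_s(a_s)\le2B^2c$ for all $t\le T$.

(ii) Let $\cS$ be a set of rounds with $\{t\in\cS\}\in\cF_t$, and fix $n\ge1$ and $r>0$. The probability that $|\cS|\ge n$ and that the average of $\eta_t$ over the first $n$ rounds of $\cS$ lies outside $[-r,r]$ is at most $2e^{-nr^2/(2B^2)}$.
\end{lemma}

The second lemma handles the rounds of $\cG$. Let $H=d\log(1+B_x^2T)$, so that $\gamma=B\sqrt{H+d\ell}+B_\theta$.

\begin{lemma}\label{lem:ridge}
In the linear model with $\mu=\epsilon/\gamma$, we have $|\cG|\le(1+\mu^{-2})H$ and $\PP(\cE_g)\ge1-T^{-2}$.
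\end{lemma}

The third handles the other rounds. Let $\bar q_t^k$ be the average of $q_s$ over the rounds $s<t$ with $k_s=k$, or $0$ if there are none. Define
\[
\cE_D=\Bigl\{|\widehat D_t^k-\bar q_t^k|\le\sqrt{2\ell/N_t^k}\ \text{ whenever }N_t^k\ge1\Bigr\},\qquad
b(n)=(3+8BL_\xi)\epsilon+8B\sqrt{\ell/n}.
\]

\begin{lemma}\label{lem:round}
Let $\epsilon\le1$. On $\cE_g\cap\cE_D$, every round $t\notin\cG$ satisfies $\pi_t^*\le3\epsilon$ if $\cA_t$ is empty, and otherwise
\[
\pi_t^*\le p_t\,\bar q_t^{k_t}+b(N_t^{k_t}+1).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
The conditions on $\epsilon$ give $|\cK|\le(2B+5)/\epsilon$, $\ell\le8T\epsilon^3$ and $1/\epsilon\le3T$. For each $k\in\cK$ and $n\le T$, apply Lemma~\ref{lem:scalar}(ii) with $\cS=\{t:k_t=k\}$ and $r=2B\sqrt{2\ell/n}$. It shows that $\cE_D$ fails with probability at most $2|\cK|Te^{-4\ell}\le6(2B+5)T^{-14}$.

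Now work on $\cE_g\cap\cE_D$. A round of $\cG$ costs at most $2B$, and a round with $\cA_t$ empty costs at most $3\epsilon$. In any other round, $q_t=D(p_t-g_t)$ and $\pi(x_t,p_t)=p_tq_t$. Whenever $k_s=k_t$, both $p_s-g_s$ and $p_t-g_t$ are within $\epsilon$ of $k_t\epsilon$. Assumption~\ref{as:lip} therefore gives
\begin{equation}\label{eq:lip}
\bar q_t^{k_t}\le q_t+2L_\xi\epsilon ,
\end{equation}
and by Lemma~\ref{lem:round} the round costs at most $b(N_t^{k_t}+1)+2BL_\xi\epsilon$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
\sum_{k\in\cK}\sum_{n=1}^{N_{T+1}^k}8B\sqrt{\frac\ell n}
\le16B\sum_{k\in\cK}\sqrt{\ell N_{T+1}^k}
\le16B\sqrt{\ell|\cK|T}
\le46B\sqrt{2B+5}\;T\epsilon .
\end{equation}
The remaining terms, outside $\cG$, add up to at most $(3+10BL_\xi)T\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The claim is that $R_T\lesssim T\epsilon$. If $\epsilon>1$, it follows from $R_T\le2BT$. Otherwise Proposition~\ref{prop} applies, since $T\epsilon^3=d^2\log^2T\ge\frac12\log T$. As $H\le d(B_x^2+\log T)$, both $H$ and $1+\gamma^2$ are $\lesssim d\log T$. Lemma~\ref{lem:ridge} then gives $\PP(\cE_g)\ge1-T^{-2}$ and
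\[
|\cG|\le\frac{(1+\gamma^2)H}{\epsilon^2}\lesssim\frac{d^2\log^2T}{\epsilon^2}=T\epsilon .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

Two rounds $s,t$ assigned to the same point of $\cX$ satisfy $|g_s-g_t|\le2\epsilon/3$. By \eqref{eq:onebit}, $\cE_g$ holds unless, for some point, the average of $\eta_s$ over its first $\lceil\tau\rceil$ rounds exceeds $\epsilon/3$ in absolute value. By Lemma~\ref{lem:scalar}(ii), this has probability at most $2|\cX|e^{-\tau\epsilon^2/(18B^2)}=\alpha$.

The ball of radius $B_x$ has an $r$-covering with at most $(1+2B_x/r)^d$ points \cite[Corollary 4.2.13]{Ver}. Since $\epsilon\le1$ and $T\epsilon^3=\epsilon^{-d/\beta}\log T\ge\log T$, Proposition~\ref{prop} applies and $|\cX|\lesssim\epsilon^{-d/\beta}\le2T$. Hence $\lceil\tau\rceil\lesssim\epsilon^{-2}\log T$ and
\[
|\cG|\le|\cX|\lceil\tau\rceil\lesssim\epsilon^{-d/\beta-2}\log T=T\epsilon .
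\]
We obtain $R_T\lesssim T\epsilon$, which is the stated bound.\qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Assumption~\ref{as:lip} was used only in \eqref{eq:lip}. It is thus enough to prove Proposition~\ref{prop} without it, with $C_0$ multiplied by $1+2\log(1+T)$. Work on $\cE_g\cap\cE_D$, fix $k$, and relabel the rounds with $k_t=k$ as $n=1,\dots,N$. Set
\[
Q=D((k-1)\epsilon),\qquad u_n=Q-q_n,\qquad U_n=u_1+\dots+u_n,\qquad W_k=b(1)+\dots+b(N).
\]
Since $p_n-g_n\ge(k-1)\epsilon$, we have $u_n\in[0,1]$ and $\bar q_n^k\le Q$. By Lemma~\ref{lem:round}, round $n$ costs at most $b(n)+p_nu_n$.

The price $g_n+(k-1)\epsilon$ is at least $p_n-2\epsilon$ and sells with probability $Q$, so $\pi_n^*\ge p_nQ-2\epsilon$. Comparing with Lemma~\ref{lem:round} gives $p_n(Q-\bar q_n^k)\le b(n)+2\epsilon\le2b(n)$. Multiplying by $n-1$, we get $p_nU_{n-1}\le2(n-1)b(n)$. Because $b$ is decreasing and $b(1)\ge B$,
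\[
p_n(1+U_n)\le2B+2(n-1)b(n)\le2W_k .
\]
Therefore
\[
\sum_{n=1}^Np_nu_n\le2W_k\sum_{n=1}^N\frac{u_n}{1+U_n}\le2W_k\sum_{n=1}^N\log\frac{1+U_n}{1+U_{n-1}}\le2W_k\log(1+T).
\]
So increment $k$ costs at most $(1+2\log(1+T))W_k$ in total. By \eqref{eq:sum}, $\sum_kW_k$ and the cost of the rounds with $\cA_t$ empty add up to at most $C_0T\epsilon$.\qed

\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:scalar}}

Hoeffding's lemma \cite{Hoef} states that a centered variable $\eta$ with values in an interval of length $2B$ satisfies $\E e^{\lambda\eta}\le e^{\lambda^2B^2/2}$ for all real $\lambda$. Applied conditionally on $\cF_t$ with $\lambda=a_t/B^2$, it gives $\E[e^{\psi_t(a_t)/(2B^2)}\mid\cF_t]\le1$. Hence $\exp\bigl(\sum_{s\le t}\psi_s(a_s)/(2B^2)\bigr)$ is a nonnegative supermartingale started at $1$. Stopping it when it first exceeds $e^c$ and using Markov's inequality proves (i).

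For (ii), apply (i) with $a_t=\pm r\,\mathbf 1\{t\in\cS\}$ and $c=nr^2/(2B^2)$. At the $n$-th round of $\cS$, the two inequalities read $\pm2r\sum\eta_s-nr^2\le nr^2$, that is, $|\sum\eta_s|\le nr$.\qed

\subsection{Proof of Lemma~\ref{lem:ridge}}

For $t\in\cG$, let $v_t=\|x_t\|_{V_t^{-1}}^2$ and $h_t=v_t/(1+v_t)$. We have $\det V_{t+1}=(1+v_t)\det V_t$, and the eigenvalues of $V_{T+1}$ are at most $1+B_x^2T$. Thus
\begin{equation}\label{eq:logdet}
\sum_{t\in\cG}h_t\le\sum_{t\in\cG}\log(1+v_t)=\log\det V_{T+1}\le H .
\end{equation}
As $v_t>\mu^2$, each $h_t$ exceeds $1/(1+\mu^{-2})$, which proves the bound on $|\cG|$.

Let $\Phi_t=\|\widehat\theta_t-\theta\|_{V_t}^2$. By \eqref{eq:onebit}, $\Phi_t=\|Z_t\|_{V_t^{-1}}^2$ with $Z_t=V_t(\widehat\theta_t-\theta)=-\theta+\sum_{s\in\cG,\,s<t}\eta_sx_s$. For $t\in\cG$, put $e_t=x_t^\top V_t^{-1}Z_t$. The Sherman--Morrison formula $V_{t+1}^{-1}=V_t^{-1}-V_t^{-1}x_tx_t^\top V_t^{-1}/(1+v_t)$ gives
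\[
\Phi_{t+1}-\Phi_t=2e_t\eta_t+v_t\eta_t^2-\frac{(e_t+v_t\eta_t)^2}{1+v_t}=(1-h_t)\psi_t(e_t)+h_t\eta_t^2 .
\]
The second identity in \eqref{eq:onebit} says that $\eta_t^2=B^2+\psi_t(-g_t)$. By concavity of $\psi_t$,
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le B^2h_t+\psi_t(a_t),\qquad\text{where }a_t=(1-h_t)e_t-h_tg_t .
\end{equation}
For $t\notin\cG$ we have $\Phi_{t+1}=\Phi_t$, and we set $a_t=0$. Each $a_t$ is $\cF_t$-measurable. Sum \eqref{eq:step} from $\Phi_1=\|\theta\|^2$, using \eqref{eq:logdet} and Lemma~\ref{lem:scalar}(i) with $c=\ell/2$. With probability at least $1-T^{-2}$, for all $t$,
\[
\Phi_t\le B_\theta^2+B^2(H+\ell)\le\gamma^2 .
\]
On this event, every $t\notin\cG$ satisfies $|\widehat g_t-g_t|\le\|x_t\|_{V_t^{-1}}\sqrt{\Phi_t}\le\mu\gamma=\epsilon$.\qed

\subsection{Proof of Lemma~\ref{lem:round}}

We may assume that $\pi_t^*>3\epsilon$. Let $p^*=g_t+\delta^*$ be an optimal price. Since $D=1$ on $(-\infty,-B_\xi]$ and $D=0$ on $(B_\xi,\infty)$, we have $|\delta^*|\le B_\xi$, and so $3\epsilon<p^*\le B$. Let $i=\lfloor(\delta^*-\epsilon)/\epsilon\rfloor$, which lies in $\cK$ because $|\delta^*-\epsilon|\le B+1\le K\epsilon$. On $\cE_g$, every round $s\notin\cG$ satisfies
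\begin{equation}\label{eq:below}
g_s+\delta^*-3\epsilon\le\widehat g_s+i\epsilon\le g_s+\delta^* .
\end{equation}
Taking $s=t$ shows that $i\in\cA_t$. In particular, $\cA_t$ is not empty.

Write $k=k_t$ and $N=N_t^k$. If $N=0$, then $\pi_t^*\le B\le b(1)$ and we are done. Otherwise every increment of $\cA_t$ has been used, since an unused one would be in $\cK_t$ and be preferred to $k$. By \eqref{eq:below} and the monotonicity of $D$, each earlier round $s$ with $k_s=i$ had $q_s\ge D(\delta^*)$. Hence, on $\cE_D$,
\[
\UCB_t(i)\ge(\widehat g_t+i\epsilon)\,\bar q_t^i\ge(p^*-3\epsilon)D(\delta^*)\ge\pi_t^*-3\epsilon .
\]
Let $j$ maximize $\UCB_t$ over $\cA_t$. Then $j\in\cK_t$, so $N_t^j\ge N$, and the intervals of $j$ and $k$ both have length at most $2Bw(N)$. Moreover $\LCB_t(j)\le\UCB_t(k)$, because $k\in\cK_t$. Using $\cE_D$ once more,
\[
\pi_t^*-3\epsilon\le\UCB_t(j)\le\LCB_t(k)+4Bw(N)\le p_t\,\bar q_t^k+4Bw(N).
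\]
Finally, $2/N\le4/(N+1)$ gives $3\epsilon+4Bw(N)\le b(N+1)$.\qed

\end{document}
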